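\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[hmargin=2cm,vmargin={3.5cm,4cm}]{geometry}
\usepackage[colorlinks, citecolor=red, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Steady-state behavior of fractional queues under processor sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the single-server queue with fractional Poisson arrivals of rate $\lambda$ and independent Mittag--Leffler service requirements of rate $\mu$, both of order $\alpha\in(0,1)$. Under first-in first-out service it is unstable for all $\lambda,\mu>0$. We prove that under processor sharing it has a steady state for all $\lambda,\mu>0$, and that the steady-state probability of at least $k$ customers is $\exp\{-(1+o(1))\,\mu k^{1-\alpha}/((1-\alpha)\lambda)\}$. These results rest on a general theorem, in which stability means tightness of the time-averaged law of the queue length. Let the service requirements be i.i.d.\ copies of $S$, independent of the arrivals. Then one processor-sharing server is stable for exactly the same arrival processes as infinitely many servers if and only if $\liminf_{x\to\infty}x\Pr\{S>x\}/\E\min(S,x)>0$. Under this condition we also give explicit necessary and sufficient stability criteria for renewal arrivals with an arbitrary interarrival law.
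\end{abstract}

\section{Introduction}

The M/M/1 queue with arrival rate $\lambda$ and service rate $\mu$ has a steady state precisely when $\lambda<\mu$, in whatever order the customers are served. For general stationary input, stability is again decided by comparing the mean service time with the mean interarrival time \cite{loynes}. In a fractional queue both means are infinite, and this comparison says nothing.

The fractional M/M/1 queue of Cahoy, Polito and Phoha \cite{cpp} is the classical queue run on the clock of an inverse stable subordinator (see \cite{alp} for an Erlang version). These authors found that it keeps the classical geometric steady state. They also observed that, under such a time change, the times to the next birth and to the next death are dependent. Both facts come from the common clock, which stops the server whenever it stops the arrivals. One would like to know whether a steady state survives when the service requirements are independent of the arrivals. Queues with separate Mittag--Leffler clocks have been studied by Butt, Georgiou and Scalas \cite{bgs}, by Georgiou, Scalas and Vysotsky \cite{gsv}, and by Ascione and Caputo \cite{ac}. These works give recurrence properties and scaling limits for servers that attend to one customer at a time. Heavy-traffic limits for waiting times with infinite means were obtained by Szczotka \cite{szczotka}.

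Here we show that the answer depends on the service discipline and not on the rates. For independent Mittag--Leffler times of a common order $\alpha<1$, the first-in first-out (FIFO) queue is never stable, and the processor-sharing queue always has a steady state. The reason is a general principle: if the service law has a sufficiently heavy tail, then one processor-sharing server is stable whenever infinitely many servers are. We identify exactly the service laws with this property. The arrival process is arbitrary, provided that it is independent of the service requirements.

The mechanism is easy to describe. Suppose that the service tail decays like $x^{-\gamma}$ with $\gamma<1$, and that the infinite-server queue holds about $\Lambda$ customers. Sharing one server among $K$ customers slows each of them by a factor $K$, but multiplies the number of unfinished customers only by $K^\gamma$. The balance $K\approx\Lambda K^\gamma$ has a finite solution for every $\Lambda$. The difficulty is that $K$ is random, has arbitrarily high peaks, and depends on the requirements of the customers being counted. We remove the dependence by means of permanent customers, and control the peaks by the one-sided Hardy--Littlewood maximal inequality with its sharp constant.

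Some earlier work is close to ours. For finite means it is well known that processor sharing has lighter delay tails than FIFO under regularly varying service requirements \cite{borst}. There the two disciplines have the same stability region, outside which the processor-sharing queue grows linearly \cite{jmr,psw}. The monotonicity of processor sharing \cite{bp} and the use of permanent customers \cite{cheung} are standard. On the infinite-server side, Iksanov \cite{iksanov} found that comparable infinite-mean tails produce a geometric limit in the related Bernoulli sieve. Limit theorems for the corresponding renewal shot noise are proved in \cite{imm,ikms}. In the infinite-server queue, however, customers do not interact.

The paper is organized in the following way. Section \ref{sec:gen} compares processor sharing with the infinite-server queue and contains the main result, Theorem \ref{thm:main}. Section \ref{sec:ren} derives stability criteria for renewal arrivals. Section \ref{sec:steady} constructs the steady state when the interarrival and service tails are asymptotically proportional and regularly varying with index $-\alpha\in(-1,0)$. Section \ref{sec:tail} determines its tail on the logarithmic scale. The last section applies these results to Mittag--Leffler queues and to networks.

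\section{Results for a processor-sharing queue with arbitrary arrivals}
\label{sec:gen}

Customers arrive at an initially empty system at times $0\le A_1\le A_2\le\cdots$, with $A_i\to\infty$. Let $N(t)$ be the number of arrivals in $[0,t]$. The service requirements $S_i\in(0,\infty)$ are i.i.d.\ and independent of the arrivals. We write
\begin{align*}
\bar G(x)=\Pr\{S_1>x\},\qquad g(x)=\E(S_1\wedge x)=\int_0^x\bar G(y)\,\dd y .
\end{align*}
Under processor sharing, each of the $Q(t)$ customers present at time $t$ is served at rate $1/Q(t)$. The infinite-server queue with the same input has length
\begin{align*}
I(t)=\#\{i\colon A_i\le t<A_i+S_i\}.
\end{align*}
A single-server discipline is any rule whose total service rate is at most one. Its queue length is at least $I(t)$. We call a process $X(t)$, $t\ge0$, \emph{stable} if
\begin{align*}
\lim_{x\to\infty}\limsup_{T\to\infty}\frac1T\int_0^T\Pr\{X(t)>x\}\,\dd t=0 .
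\end{align*}
An unstable queue length cannot converge in law to a finite random variable.

The condition on the service law is
\begin{align}
\label{H}
\liminf_{x\to\infty}\frac{x\bar G(x)}{g(x)}>0 .
\end{align}
It forces $\E S_1=\infty$. By Karamata's theorem \cite{bgt}, it holds if $\bar G$ is regularly varying with index $-\beta\in(-1,0]$, since the ratio then tends to $1-\beta$.

\begin{lemma}
\label{lem:power}
Under \eqref{H} there is $c_0\in(0,1)$ such that $x\bar G(x)\ge c_0g(x)$ for all $x>0$. Moreover, for some $C_0\ge1$ and $\gamma\in(0,1)$,
\begin{align}
\label{power}
\bar G(x/y)\le C_0\,y^\gamma\,\bar G(x),\qquad x\ge0,\ y\ge1 .
\end{align}
\begin{proof}
Under \eqref{H}, $\bar G$ never vanishes, and $x\bar G(x)/g(x)\ge\bar G(x_0)$ for $0<x\le x_0$. This gives $c_0$. Since $g'(x)/g(x)\ge c_0/x$ almost everywhere, $x^{-c_0}g(x)$ is nondecreasing. Hence, for $x>0$,
\begin{align*}
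\bar G(x/y)\le\frac yx\,g(x/y)\le y^{1-c_0}\frac{g(x)}x\le c_0^{-1}y^{1-c_0}\bar G(x).
\end{align*}
We take $C_0=1/c_0$ and $\gamma=1-c_0$.
\end{proof}
\end{lemma}

We will also use the processor-sharing queue with $k\ge0$ additional \emph{permanent} customers, who never leave. We denote by $Q_k(t)$ its number of ordinary customers. Each of them is served at rate $1/(k+Q_k(t))$, and $Q_0=Q$. We need the following form of the monotonicity of processor sharing.

\begin{lemma}
\label{lem:comp}
Let $J\subset J'$ be sets of customers with finitely many arrivals in bounded intervals. Suppose that a first system serves each customer of $J$ present at time $s$ at rate at least $1/(k+L(s))$, where $L(s)$ is the number of customers of $J$ present. Let the second system be the processor-sharing queue with $k$ permanent customers fed by $J'$. Then the residual requirement of each customer of $J$ is at all times no larger in the first system than in the second.
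\begin{proof}
Let $d_i,d_i'\le\infty$ be the departure times in the two systems. Suppose that $d_i'<d_i$ for some $i\in J$, and choose such an $i$ with $d_i'$ smallest. Before time $d_i'$, every customer of $J$ present in the first system is present in the second. So customer $i$ is served at least as fast in the first system on $[A_i,d_i')$, which contradicts $d_i'<d_i$. Thus $d_i\le d_i'$ for all $i\in J$. The comparison of rates therefore holds for each customer until it leaves the first system.
\end{proof}
\end{lemma}

For $a<t$, let $\langle\varphi\rangle_{a,t}$ be the average of a function $\varphi$ over $[a,t]$, and let $H_{a,t}(\varphi)=1/\langle1/\varphi\rangle_{a,t}$ be its harmonic mean. We set $H_{t,t}(\varphi)=1$ and $\|X\|_p=(\E|X|^p)^{1/p}$. The next lemma is the rigorous form of the balance described in the introduction. It covers two kinds of input on $[0,T]$, each described by a finite measure $\xi$:
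\begin{description}
\item[(D)] the arrival times are deterministic, $\xi=\sum_{A_i\le T}\delta_{A_i}$, and the requirements are i.i.d.\ with law $G$;
\item[(P)] the pairs (arrival time, requirement) form a Poisson process with intensity $\xi(\dd a)\,G(\dd x)$.
\end{description}

\begin{lemma}
\label{lem:key}
Assume \eqref{power}, and let the input be of type {\rm(D)} or {\rm(P)}. Let $n\ge1$ be an integer, $q\in(0,1)$ and $b_q=\sup_{j\in\mathbb N\cup\{0\}}(j+2)q^j$. There is a bounded measurable function $m\colon[0,T]\to[1,\infty)$ such that
\begin{align}
\label{key}
\|Q(t)\|_n\le m(t)\le b_qn+\frac{C_0}q\int_{[0,t]}\bar G(t-a)\,H_{a,t}(m)^\gamma\,\xi(\dd a),\qquad 0\le t\le T .
\end{align}
\begin{proof}
For $k\ge1$ put $X_k=k+Q_k$ and $m_k(t)=\|X_k(t)\|_n$. Tag $n$ distinct customers, with arrival times $a_j\le t$ and requirements $x_j$. Let $X_{k+n}^-$ be defined as $X_{k+n}$, but with the tagged customers deleted from the input. Two applications of Lemma \ref{lem:comp}, with $J$ the set of untagged customers, give
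\begin{align*}
X_k\le X_{k+n}^-\le X_{k+n}.
\end{align*}
Therefore, if all the tagged customers are counted in $Q_k(t)$, then
\begin{align}
\label{tag}
x_j>\int_{a_j}^t\frac{\dd s}{X_{k+n}^-(s)},\qquad j=1,\dots,n .
\end{align}
We claim that
\begin{align}
\label{fact}
\E\big[Q_k(t)(Q_k(t)-1)\cdots(Q_k(t)-n+1)\big]\le\E Z^n,\qquad
Z=\int_{[0,t]}\bar G\Big(\int_a^t\frac{\dd s}{X_{k+n}(s)}\Big)\,\xi(\dd a).
\end{align}
The left-hand side is at most the expected number of ordered $n$-tuples that satisfy \eqref{tag}. In case (D) the $x_j$ are independent of $X_{k+n}^-$. Since $X_{k+n}^-\le X_{k+n}$, the probability of \eqref{tag} is at most $\E\prod_j\bar G(\int_{a_j}^t\dd s/X_{k+n}(s))$, and we sum over the tuples. In case (P) we use the multivariate Mecke equation \cite[Chapter 4]{lp}. For a Poisson process $\Pi$ with intensity $\zeta$ and a measurable $\Phi\ge0$, it reads
\begin{align*}
\E\sum_{z_1,\dots,z_n\in\Pi\text{ distinct}}\Phi\big(z_1,\dots,z_n,\Pi\setminus\{z_1,\dots,z_n\}\big)=\int\E\,\Phi(z_1,\dots,z_n,\Pi)\,\zeta^{\otimes n}(\dd z).
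\end{align*}
When $\Phi$ is the indicator of \eqref{tag}, the right-hand side equals $\E Z^n$. This proves \eqref{fact}.

The falling factorial in \eqref{fact} is at least $((Q_k(t)-n)^+)^n$, so $m_k(t)\le k+n+\|Z\|_n$. The argument of $\bar G$ in $Z$ is $(t-a)/H_{a,t}(X_{k+n})$, and $H_{a,t}(X_{k+n})\ge1$. By \eqref{power} and the inequalities of Minkowski and Jensen,
\begin{align*}
\|Z\|_n\le C_0\int_{[0,t]}\bar G(t-a)\,\|H_{a,t}(X_{k+n})\|_n^\gamma\,\xi(\dd a).
\end{align*}
For $a<t$ consider the deterministic weight $w(s)=H_{a,t}(m_{k+n})/m_{k+n}(s)$, whose average over $[a,t]$ is one. The Cauchy--Schwarz inequality gives $H_{a,t}(X_{k+n})\le\langle w^2X_{k+n}\rangle_{a,t}$. By Minkowski's inequality,
\begin{align*}
\|H_{a,t}(X_{k+n})\|_n\le\langle w^2m_{k+n}\rangle_{a,t}=H_{a,t}(m_{k+n}).
\end{align*}
We have thus obtained the hierarchy
\begin{align}
\label{hier}
m_k(t)\le k+n+C_0\int_{[0,t]}\bar G(t-a)\,H_{a,t}(m_{k+n})^\gamma\,\xi(\dd a),\qquad k\ge1 .
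\end{align}
To close it, define $m=\sup_{j\ge0}q^jm_{(j+1)n}$. This function is bounded because $m_k\le k+\|N(T)\|_n$. Also $m(t)\ge m_n(t)\ge\max(1,\|Q(t)\|_n)$ by Lemma \ref{lem:comp}. Take $k=(j+1)n$ in \eqref{hier}, multiply by $q^j$, and use $m_{(j+2)n}\le q^{-j-1}m$. Since $q^{j-(j+1)\gamma}\le q^{-1}$, the supremum over $j$ gives \eqref{key}.
\end{proof}
\end{lemma}

For $\varphi\ge0$ on $(0,T]$, let $\mathcal M\varphi(t)=\sup_{0\le a<t}\langle\varphi\rangle_{a,t}$. We write $|B|$ for the Lebesgue measure of a set $B$ and $|\varphi|_p$ for the norm in $L^p(0,T)$. The one-sided maximal inequalities of Hardy, Littlewood and Riesz \cite{hl,riesz} state that
\begin{align}
\label{HL}
|\{\mathcal M\varphi>y\}|\le\frac{|\varphi|_1}y,\quad y>0,\qquad\qquad|\mathcal M\varphi|_p\le\frac p{p-1}|\varphi|_p,\quad p>1 .
\end{align}
The constant in the first inequality is one, which allows us to iterate it indefinitely.

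\begin{theorem}
\label{thm:max}
Assume \eqref{power}. Let the arrival times be deterministic, and put $\Lambda(t)=\E I(t)=\sum_{A_i\le t}\bar G(t-A_i)$. There is a constant $C_1$, depending only on $C_0$ and $\gamma$, such that for all $T,\ell>0$ and all integers $n\ge1$,
\begin{align}
\label{max}
\big|\big\{t\le T\colon\|Q(t)\|_n>4n+C_1\ell^{1/(1-\gamma)}\big\}\big|\le2\,\big|\{t\le T\colon\Lambda(t)>\ell\}\big| .
\end{align}
\begin{proof}
Take $m$ from Lemma \ref{lem:key} with $q=1/2$, so that $b_q=2$. Let $r=2^{\gamma/(1-\gamma)}$, which satisfies $(2r)^\gamma=r>1$. Set
\begin{align*}
C_1=\big(4C_0(4r)^\gamma\big)^{1/(1-\gamma)},\qquad K=4n+C_1\ell^{1/(1-\gamma)},\qquad\eta_j=2^{-j-2},\quad j\ge0 .
\end{align*}
Inside $(0,T]$ define $B=\{\Lambda>\ell\}$ and $U_j=B\cup\{m>Kr^j\}$.

Suppose that $t\notin B$ and $\mathcal M\mathbf 1_{U_{j+1}}(t)\le1-\eta_j$. Then $m\le Kr^{j+1}$ on at least a proportion $\eta_j$ of every interval $[a,t]$. Hence $H_{a,t}(m)\le Kr^{j+1}/\eta_j=4rK(2r)^j$ for all $a\le t$. By \eqref{key},
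\begin{align*}
m(t)\le2n+2C_0\,\ell\,(4rK)^\gamma r^j\le\frac K2+\frac K2r^j\le Kr^j ,
\end{align*}
so $t\notin U_j$. This shows that $U_j\subset B\cup\{\mathcal M\mathbf 1_{U_{j+1}}>1-\eta_j\}$.

Since $B\subset U_{j+1}$, Lebesgue's density theorem gives $\mathcal M\mathbf 1_{U_{j+1}}=1$ almost everywhere on $B$. Thus \eqref{HL} yields $|U_j|\le|U_{j+1}|/(1-\eta_j)$. As $m$ is bounded, $U_j=B$ for large $j$. Finally, $\prod_j(1-\eta_j)\ge1-\sum_j\eta_j=1/2$. Therefore $|U_0|\le2|B|$, which implies \eqref{max}.
\end{proof}
\end{theorem}

For random arrivals we keep the notation $\Lambda(t)=\sum_{A_i\le t}\bar G(t-A_i)$. We condition on the arrivals and combine \eqref{max} for $n=1$ with Markov's inequality. This gives, for all $x,\ell,T>0$,
\begin{align}
\label{avg}
\frac1T\int_0^T\Pr\{Q(t)>x\}\,\dd t\le\frac{4+C_1\ell^{1/(1-\gamma)}}x+\frac2T\int_0^T\Pr\{\Lambda(t)>\ell\}\,\dd t .
\end{align}
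We can now prove the main result.

\begin{theorem}
\label{thm:main}
For a service law $G$ on $(0,\infty)$ the following are equivalent.
\begin{description}
\item[\rm(i)] Condition \eqref{H} holds.
\item[\rm(ii)] For every arrival process independent of the service requirements, the processor-sharing queue is stable if and only if the infinite-server queue is stable.
\item[\rm(iii)] For every deterministic arrival sequence with $\sup_t\E I(t)<\infty$, some single-server discipline has a stable queue length.
\end{description}
\begin{proof}
Assume (i). Since $I\le Q$, stability of $Q$ implies that of $I$. For the converse, note that given the arrivals, $I(t)$ has mean $\Lambda(t)$ and variance at most $\Lambda(t)$. For $\ell\ge8$, Chebyshev's inequality therefore gives
\begin{align*}
\Pr\{\Lambda(t)>\ell\}\le2\Pr\{I(t)>\ell/2\}.
\end{align*}
Insert this in \eqref{avg} and let $T$, $x$ and $\ell$ tend to infinity, in this order. This proves (ii). Clearly (ii) implies (iii).

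Now suppose that (i) fails. We construct arrivals that violate (iii), in blocks starting at times $0=t_1<t_2<\cdots$. Given $t_j$, choose $x_j\ge\max(t_j,1)$ with $jx_j\bar G(x_j)\le g(x_j)$. Then
\begin{align*}
g(jx_j)\le g(x_j)+jx_j\bar G(x_j)\le2g(x_j).
\end{align*}
Put $h_j=g(x_j)/3$. Block $j$ consists of arrivals at the times $t_j+ih_j$, for the integers $0\le i\le jx_j/h_j$. At any time, its contribution to $\Lambda$ is at most
\begin{align*}
\sum_{0\le i\le jx_j/h_j}\bar G(ih_j)\le1+\frac{g(jx_j)}{h_j}\le7 .
\end{align*}
Choose $t_{j+1}>t_j+jx_j$ so large that the first $j$ blocks together contribute at most $1$ from time $t_{j+1}$ on. Then $\E I(t)\le8$ for all $t$.

Let $t=t_j+u$ with $jx_j/2\le u\le jx_j$. Let $W$ be the sum of $S_i\wedge x_j$ over the customers of block $j$ who have arrived by time $t$. We have $\E W\ge3u$ and $\operatorname{Var}W\le x_j\E W$, so
\begin{align}
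\label{cheb}
\Pr\{W<2u\}\le\frac{9x_j}{\E W}\le\frac{3x_j}u\le\frac6j .
\end{align}
Under any single-server discipline, the customers of block $j$ who have left by time $t$ have total requirement at most $u$. Hence at least $(W-u)/x_j$ customers are present, and this is at least $j/2$ when $W\ge2u$. The times $t$ under consideration fill at least a quarter of $[0,t_j+jx_j]$. So no single-server discipline is stable.
\end{proof}
\end{theorem}

\begin{remark}
An infinite mean is not enough for {\rm(ii)}. For example, $\bar G(x)=1/(1+x)$ violates \eqref{H}.
\end{remark}

\section{Stability criteria for renewal arrivals}
\label{sec:ren}

From now on $A_i=\tau_1+\dots+\tau_i$ and $A_0=0$, where the $\tau_i\in(0,\infty)$ are i.i.d.\ with tail $\bar F$. As is customary for random walks without a mean \cite{erickson}, we compare truncated means. Define
\begin{align*}
f(t)=\E(\tau_1\wedge t),\qquad\rho(t)=\frac{g(t)}{f(t)} .
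\end{align*}
Since $\sum_{i\le N(t)+1}(\tau_i\wedge t)\le2t$, Wald's identity gives $\E N(t)\le2t/f(t)$. Consequently
\begin{align}
\label{wald}
\frac1T\int_0^T\E I(t)\,\dd t\le\frac1T\,\E\sum_{i\le N(T)}(S_i\wedge T)\le2\rho(T).
\end{align}

\begin{theorem}
\label{thm:ren}
Let the service law satisfy \eqref{H}, and let the interarrival law be arbitrary.
\begin{description}
\item[\rm(a)] The processor-sharing queue is stable if and only if $\limsup_{t\to\infty}\rho(t)<\infty$.
\item[\rm(b)] The FIFO queue is stable if and only if $\lim_{t\to\infty}\rho(t)=0$.
\end{description}
\begin{proof}
If $\limsup\rho(t)<\infty$, then $I$ is stable by \eqref{wald}, and so is $Q$ by Theorem \ref{thm:main}. Under either discipline, the time in $[0,T]$ during which the system is not empty is at most $\sum_{i\le N(T)}(S_i\wedge T)$. Thus \eqref{wald} also gives sufficiency in (b).

For necessity, let $n=\lfloor t/(4f(t))\rfloor$, which tends to infinity with $t$. By Markov's inequality applied to $\sum_{i\le2n}(\tau_i\wedge t)$,
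\begin{align*}
\Pr\{A_{2n}\ge t\}\le\frac{2nf(t)}t\le\frac12 .
\end{align*}
Let $L$ be the number of $i\le n$ with $S_i>2t$. It is binomial and independent of $A_{2n}$. By Lemma \ref{lem:power}, for large $t$,
\begin{align*}
\E L=n\bar G(2t)\ge\frac t{8f(t)}\cdot\frac{c_0g(t)}{2t}=\frac{c_0}{16}\rho(t).
\end{align*}
On the event $\{A_{2n}<t\}$ we have $Q(s)\ge I(s)\ge L$ for all $s\in[t,2t]$. If $\rho(t)\to\infty$ along a sequence, then $L\to\infty$ in probability along it, and $Q$ is unstable.

On the event $\{A_{2n}<t,\ L\ge1\}$, the FIFO queue contains customers $n+1,\dots,2n$ throughout $[t,2t]$. If $\rho(t)$ stays away from zero along a sequence, so does the probability of this event. The FIFO queue is then unstable.
\end{proof}
\end{theorem}

To pass from time averages to fixed times we use the age $Y(t)=t-A_{N(t)}$. The queue length does not increase on $[t-Y(t),t]$. Hence, for $h\in(0,1)$ and $x\ge0$,
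\begin{align}
\label{age}
\Pr\{Q(t)>x\}\le\Pr\{Y(t)\le ht\}+\frac1{ht}\int_0^t\Pr\{Q(s)>x\}\,\dd s .
\end{align}
Under \eqref{power}, we combine this with \eqref{avg} and \eqref{wald} to obtain, for all $x,\ell>0$,
\begin{align}
\label{point}
\Pr\{Q(t)>x\}\le\Pr\{Y(t)\le ht\}+\frac1h\left[\frac{4+C_1\ell^{1/(1-\gamma)}}x+\frac{4\rho(t)}\ell\right].
\end{align}
If $\bar F$ is regularly varying with index $-\alpha\in(-1,0)$, the Dynkin--Lamperti theorem \cite[Theorem 8.6.3]{bgt} states that $Y(t)/t$ converges in law to the Beta$(1-\alpha,\alpha)$ distribution. In that case
\begin{align}
\label{DL}
\lim_{h\downarrow0}\limsup_{t\to\infty}\Pr\{Y(t)\le ht\}=0 .
\end{align}

\section{Construction of the steady state for balanced tails}
\label{sec:steady}

In this section and the next we assume that
\begin{align}
\label{bal}
\bar F\text{ is regularly varying with index }-\alpha\in(-1,0),\qquad\lim_{x\to\infty}\frac{\bar G(x)}{\bar F(x)}=\rho\in(0,\infty).
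\end{align}
By Karamata's theorem, \eqref{H} holds and $g(\eps t)/f(t)\to\rho\eps^{1-\alpha}$ for every $\eps>0$. In particular $\rho(t)\to\rho$. From \eqref{point} and \eqref{DL} we get
\begin{align}
\label{tight}
\lim_{K\to\infty}\limsup_{t\to\infty}\Pr\{Q(t)>K\}=0 .
\end{align}

We now describe the limit. Let $V^\alpha$ be the stable subordinator with $\E e^{-zV^\alpha(u)}=e^{-uz^\alpha}$. Its L\'evy measure $\nu$ has tail $\bar\nu(x)=x^{-\alpha}/\Gamma(1-\alpha)$. Its inverse $E^\alpha(t)=\inf\{u\colon V^\alpha(u)>t\}$ is continuous and self-similar with index $\alpha$. Take an independent Poisson process of points $(u,x)$ with intensity $\rho\,\dd u\,\nu(\dd x)$. Each point represents a customer who arrives at time $V^\alpha(u)$ with requirement $x$. Given $E^\alpha$, these customers form a Poisson process with intensity
\begin{align}
\label{cox}
\rho\,\dd E^\alpha(a)\,\nu(\dd x).
\end{align}

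For $\eps>0$, only finitely many customers with $x>\eps$ arrive in a bounded interval. Let $Q_*^\eps$ be the length of the processor-sharing queue fed by them. By Lemma \ref{lem:comp} it increases as $\eps$ decreases, and we define
\begin{align*}
Q_*(s)=\lim_{\eps\downarrow0}Q_*^\eps(s)\in\{0,1,\dots,\infty\}.
\end{align*}
The law of the input is invariant under $(a,x)\mapsto(ca,cx)$ for $c>0$. Hence the processes $Q_*^{c\eps}(c\,\cdot)$ and $Q_*^\eps$ have the same law, and the law of $Q_*(s)$ does not depend on $s>0$. We put $\pi_k(\alpha,\rho)=\Pr\{Q_*(1)=k\}$.

\begin{theorem}
\label{thm:steady}
Under \eqref{bal}, for every value of $\rho\in(0,\infty)$,
\begin{align*}
\lim_{t\to\infty}\Pr\{Q(t)=k\}=\pi_k(\alpha,\rho),\quad k\ge0,\qquad\qquad\sum_{k=0}^\infty\pi_k(\alpha,\rho)=1 .
\end{align*}
The limit depends on the interarrival and service laws only through $\alpha$ and $\rho$. Moreover, the finite-dimensional distributions of $Q(ts)$, $s>0$, converge to those of $Q_*(s)$, $s>0$.
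\begin{proof}
Call customer $i$ \emph{large} if $S_i>\eps t$. Let $Q^{\eps,t}$ be the length of the processor-sharing queue fed by the large customers only. Then $Q^{\eps,t}\le Q$ by Lemma \ref{lem:comp}.

\emph{Step 1: the large customers.} Fix $s_1,\dots,s_d>0$. We show that, for all but countably many $\eps$,
\begin{align}
\label{trunc}
\big(Q^{\eps,t}(ts_1),\dots,Q^{\eps,t}(ts_d)\big)\overset{\mathrm d}{\longrightarrow}\big(Q_*^\eps(s_1),\dots,Q_*^\eps(s_d)\big),\qquad t\to\infty .
\end{align}
Let $n_t=1/(\Gamma(1-\alpha)\bar F(t))$. By the stable functional limit theorem \cite[Section 4.5]{whitt}, the process $A_{\lfloor n_tu\rfloor}/t$, $u\ge0$, converges in law to $V^\alpha$ in the $J_1$ topology. Let $i_1<i_2<\cdots$ be the indices of the large customers. Since $n_t\bar G(tx)\to\rho\bar\nu(x)$, the sequence $(i_j/n_t,S_{i_j}/t)_{j\ge1}$ converges in law to the sequence $(u_j,x_j)_{j\ge1}$ of Poisson points with $x_j>\eps$, ordered by $u_j$. By independence the two limits hold jointly, and $V^\alpha$ is almost surely continuous at each $u_j$. Hence $(A_{i_j}/t,S_{i_j}/t)_{j\ge1}$ converges in law to $(V^\alpha(u_j),x_j)_{j\ge1}$ in the product topology.

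For finitely many customers $(a_j,x_j)$, the departure times are the unique numbers $d_j>a_j$ such that
\begin{align*}
x_j=\int_{a_j}^{d_j}\frac{\dd s}{\#\{i\colon a_i\le s<d_i\}}\qquad\text{for all }j .
\end{align*}
They are at most $\max_ia_i+\sum_ix_i$, and these equations pass to the limit by dominated convergence. So the departure times depend continuously on the input. The continuous mapping theorem now gives \eqref{trunc}, provided that almost surely no $s_i$ is an arrival or departure time of $Q_*^\eps$. Only countably many fixed times are arrival or departure times of $Q_*^1$ with positive probability. By scaling, only countably many $\eps$ have to be excluded.

\emph{Step 2: the other customers.} Let $W=\sum_{i\le N(t)}S_i\mathbf 1\{S_i\le\eps t\}$. Then
\begin{align*}
\frac{\E W}t\le\frac{2g(\eps t)}{f(t)}\longrightarrow2\rho\eps^{1-\alpha}.
\end{align*}
Fix $h\in(0,1)$ and put $t'=(1-h)t$. In each of the two queues, the total residual work at time $t'$ is the supremum over $u\in[0,t']$ of the work arriving in $[u,t']$ minus $t'-u$. These totals therefore differ by at most $W$. By Lemma \ref{lem:comp}, each large customer has at least as much residual work in the full queue as in the reduced one. It follows that the customers counted in $Q(t')$ but not in $Q^{\eps,t}(t')$ have total residual work at most $W$.

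Suppose that $Y(t)>ht$, $Q(t')\le K$ and $W\le ht/K$. During $[t',t]$ there are no arrivals, so these customers are served at rate at least $1/K$ and have all left by time $t$. On this event, $Q(t)\le Q^{\eps,t}(t')$. Using \eqref{trunc}, the inequality $Q_*^\eps(1-h)\le Q_*(1-h)$ and scaling, we obtain
\begin{align*}
\limsup_{t\to\infty}\Pr\{Q(t)\ge k\}\le{}&\Pr\{Q_*(1)\ge k\}+\limsup_{t\to\infty}\Pr\{Y(t)\le ht\}\\
&+\limsup_{t\to\infty}\Pr\{Q(t)>K\}+\frac{2K\rho\eps^{1-\alpha}}h .
\end{align*}
Let $\eps\to0$ through admissible values, then $K\to\infty$, and then $h\to0$. By \eqref{tight} and \eqref{DL}, only the first term remains. In the other direction, \eqref{trunc} gives $\liminf_t\Pr\{Q(t)\ge k\}\ge\Pr\{Q_*^\eps(1)\ge k\}$, which increases to $\Pr\{Q_*(1)\ge k\}$ as $\eps\downarrow0$. Thus $\Pr\{Q(t)\ge k\}\to\Pr\{Q_*(1)\ge k\}$ for every $k$, and \eqref{tight} shows that $Q_*(1)$ is almost surely finite.

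\emph{Step 3: several times.} For fixed $s>0$, since $Q^{\eps,t}\le Q$,
\begin{align*}
\Pr\{Q(ts)\ne Q^{\eps,t}(ts)\}\le\Pr\{Q(ts)>K\}+\sum_{k=1}^K\big[\Pr\{Q(ts)\ge k\}-\Pr\{Q^{\eps,t}(ts)\ge k\}\big].
\end{align*}
The right-hand side vanishes when $t\to\infty$, $\eps\to0$ and $K\to\infty$, in this order. Together with \eqref{trunc}, this gives the convergence of the finite-dimensional distributions.
\end{proof}
\end{theorem}

\begin{remark}
The process $Q_*(e^u)$, $u\in\mathbb R$, is stationary, so the limiting queue is stationary in logarithmic time. As in \cite{cpp}, the steady state is the limit of the state probabilities at deterministic times. We make no claim about the queue length seen by arriving customers.
\end{remark}

\section{Tail behavior of the steady-state distribution}
\label{sec:tail}

We do not have a closed form for $\pi_k(\alpha,\rho)$, but Lemma \ref{lem:key} is precise enough to give the exact constant in its logarithmic tail asymptotics. For $t>0$ and $0\le a\le t$ define
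\begin{align*}
\Lambda_*(a,t)=\rho\int_0^a\bar\nu(t-u)\,\dd E^\alpha(u),\qquad\Lambda_*(t)=\Lambda_*(t,t),\qquad R(t)=\sup_{r>0}\frac{E^\alpha(t)-E^\alpha((t-r)^+)}{r^\alpha}.
\end{align*}
By self-similarity, the laws of $\Lambda_*(t)$ and $R(t)$ do not depend on $t$. Part (a) of the next lemma is known (see \cite{imm,ikms}), and we include its short proof.

\begin{lemma}
\label{lem:aux}
The following statements hold.
\begin{description}
\item[\rm(a)] The variable $\Lambda_*(1)/\rho$ has the standard exponential distribution.
\item[\rm(b)] There is $C=C(\alpha)$ such that $\|R(1)\|_p\le Cp^{1-\alpha}$ for all $p\ge1$.
\item[\rm(c)] For every $\kappa>1$ there is a constant $C_\kappa$ such that $\langle\Lambda_*\rangle_{a,t}\le\kappa\Lambda_*(a,t)+C_\kappa R(t)$ for all $0\le a<t$.
\end{description}
\begin{proof}
(a) We have $\Lambda_*(t)/\rho=\int_0^\infty\bar\nu(t-V^\alpha(u))\mathbf 1\{V^\alpha(u)<t\}\,\dd u$. The potential density of $V^\alpha$ is $s^{\alpha-1}/\Gamma(\alpha)$. So for every $t>0$ the mean of this integral is
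\begin{align*}
\int_0^t\frac{(t-s)^{-\alpha}s^{\alpha-1}}{\Gamma(1-\alpha)\Gamma(\alpha)}\,\dd s=1 .
\end{align*}
Write its $n$-th power as $n!$ times an integral over $u_1<\dots<u_n$, and apply the Markov property at $u_{n-1},\dots,u_1$. The $n$-th moment is then $n!$, which identifies the exponential law.

(b) For $r\le1$, the increment $E^\alpha(1)-E^\alpha(1-r)$ vanishes unless $V^\alpha$ visits $[1-r,1]$. The distance from $1$ to the last point of the range of $V^\alpha$ below $1$ has the Beta$(1-\alpha,\alpha)$ law \cite[Chapter III]{bertoin}. So a visit has probability at most $C'r^{1-\alpha}$. By the strong Markov property at the first passage over $1-r$,
\begin{align*}
\E\big(E^\alpha(1)-E^\alpha(1-r)\big)^p\le C'r^{1-\alpha}\,r^{\alpha p}\,\E\big(E^\alpha(1)\big)^p .
\end{align*}
We also have $R(1)^p\le2^{\alpha p}\sum_{j\ge0}2^{j\alpha p}(E^\alpha(1)-E^\alpha(1-2^{-j}))^p$. Hence $\|R(1)\|_p$ is at most a constant times $\|E^\alpha(1)\|_p$. The claim follows from $\E(E^\alpha(1))^p=\Gamma(1+p)/\Gamma(1+\alpha p)$ and Stirling's formula.

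(c) Let $r=t-a$, and define $L>1$ by $(1-1/L)^{-\alpha}=\kappa$. By Fubini's theorem,
\begin{align*}
\langle\Lambda_*\rangle_{a,t}=\rho\int_0^t\left[\frac1r\int_a^t\bar\nu(s-u)\mathbf 1\{s>u\}\,\dd s\right]\dd E^\alpha(u).
\end{align*}
If $u\le t-Lr$, then $u<a$ and $s-u\ge(1-1/L)(t-u)$, so the bracket is at most $\kappa\bar\nu(t-u)$. For the remaining $u$, the bracket is at most $r^{-1}\int_0^r\bar\nu(y)\,\dd y=r^{-\alpha}/\Gamma(2-\alpha)$. These $u$ have $\dd E^\alpha$-measure at most $(Lr)^\alpha R(t)$. We take $C_\kappa=\rho L^\alpha/\Gamma(2-\alpha)$.
\end{proof}
\end{lemma}

\begin{theorem}
\label{thm:tail}
For all $\alpha\in(0,1)$, $\rho>0$ and $k\ge1$,
\begin{align}
\label{prod}
\sum_{j\ge k}\pi_j(\alpha,\rho)\ge\prod_{j=1}^k\frac{\rho j^\alpha}{1+\rho j^\alpha}.
\end{align}
This bound is exact on the logarithmic scale:
\begin{align}
\label{ld}
\lim_{k\to\infty}\frac1{k^{1-\alpha}}\ln\sum_{j\ge k}\pi_j(\alpha,\rho)=-\frac1{(1-\alpha)\rho}.
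\end{align}
\begin{proof}
\emph{Lower bound.} Put $a_0=0$ and select customers one after another, for as long as this is possible. The $j$-th selected customer is the first one that arrives at a time $a\in(a_{j-1},1)$ with a requirement larger than $(1-a)/j$. Its arrival time is called $a_j$.

Suppose that $k$ customers are selected, and let $\eps$ be smaller than all their requirements. We claim that they are all counted in $Q_*^\eps(1)$. Indeed, if the first $j-1$ stay until time $1$, then the $j$-th is served at rate at most $1/j$ and stays as well.

By \eqref{cox}, given $E^\alpha$, the customers with $a<1$ and $x>(1-a)/j$ arrive with the finite and nonatomic intensity $j^\alpha\,\dd_a\Lambda_*(a,1)$. On the clock $\Lambda_*(\cdot,1)$, the selections are therefore the jumps of a pure birth process with successive rates $1^\alpha,2^\alpha,\dots$, stopped at time $\Lambda_*(1)$. Let $\mathcal E_1,\mathcal E_2,\dots$ be i.i.d.\ standard exponential variables, independent of $E^\alpha$. By Lemma \ref{lem:aux}(a),
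\begin{align*}
\Pr\{Q_*(1)\ge k\}\ge\Pr\Big\{\sum_{j=1}^k\frac{\mathcal E_j}{j^\alpha}<\Lambda_*(1)\Big\}=\E\exp\Big(-\sum_{j=1}^k\frac{\mathcal E_j}{\rho j^\alpha}\Big)=\prod_{j=1}^k\frac{\rho j^\alpha}{1+\rho j^\alpha}.
\end{align*}
The logarithm of this product is asymptotic to $-k^{1-\alpha}/((1-\alpha)\rho)$.

\emph{Upper bound.} Fix $c>1-\alpha$, and choose $q\in(0,1)$ with $qc>1-\alpha$. Put
\begin{align*}
\theta=\Big(\frac{1-\alpha}{qc}\Big)^{1-\alpha}<1,\qquad\kappa=\frac1\theta .
\end{align*}
Condition on $E^\alpha$. On $[0,1]$, the input of $Q_*^\eps$ is of type (P), with $\xi=\rho\bar\nu(\eps)\,\dd E^\alpha$ and service tail $\min(1,(\eps/x)^\alpha)$. This tail satisfies \eqref{power} with $C_0=1$ and $\gamma=\alpha$, and it is at most $\bar\nu(x)/\bar\nu(\eps)$. Lemma \ref{lem:key} thus provides a bounded function $m$ with
\begin{align}
\label{keystar}
\E\big[Q_*^\eps(t)^n\,\big|\,E^\alpha\big]^{1/n}\le m(t)\le b_qn+\frac1q\int_0^tH_{a,t}(m)^\alpha\,\dd_a\Lambda_*(a,t),\qquad0<t\le1 .
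\end{align}

Let $\varphi=m^{1-\alpha}$ and $\psi=(\varphi-c\Lambda_*)^+$. Our aim is to show that the excess $\psi$ is of lower order. The power mean inequality and Lemma \ref{lem:aux}(c) give
\begin{align*}
H_{a,t}(m)^{1-\alpha}\le\langle\varphi\rangle_{a,t}\le c\kappa\Lambda_*(a,t)+\Delta(t),\qquad\Delta=cC_\kappa R+\mathcal M\psi .
\end{align*}
For almost every $t$ we have $\Lambda_*(t)<\infty$, and then $a\mapsto\Lambda_*(a,t)$ is continuous. Changing variables in \eqref{keystar}, we find
\begin{align*}
m(t)\le b_qn+\frac1q\int_0^{\Lambda_*(t)}\big(c\kappa y+\Delta(t)\big)^{\alpha/(1-\alpha)}\,\dd y\le b_qn+\frac{1-\alpha}{qc}\big(c\kappa\Lambda_*(t)+\Delta(t)\big)^{1/(1-\alpha)} .
\end{align*}
The map $y\mapsto y^{1-\alpha}$ is subadditive and $\theta\kappa=1$. Hence $\varphi\le(b_qn)^{1-\alpha}+c\Lambda_*+\theta\Delta$, and therefore
\begin{align}
\label{excess}
\psi\le(b_qn)^{1-\alpha}+cC_\kappa R+\theta\mathcal M\psi\qquad\text{almost everywhere on }(0,1).
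\end{align}

Let $p=n/(1-\alpha)$, with $n$ so large that $\theta p/(p-1)\le(1+\theta)/2$. Take $L^p(0,1)$ norms in \eqref{excess}. Since $\psi$ is bounded, \eqref{HL} allows us to absorb the last term into the left-hand side. This yields
\begin{align*}
\left(\int_0^1\E\big[Q_*^\eps(t)^n\,\big|\,E^\alpha\big]\,\dd t\right)^{1/p}\le|\varphi|_p\le c|\Lambda_*|_p+\frac2{1-\theta}\Big((b_qn)^{1-\alpha}+cC_\kappa|R|_p\Big).
\end{align*}
Now take $L^p$ norms of the two outer expressions with respect to the law of $E^\alpha$, and let $\eps\downarrow0$ by monotone convergence. The laws of $Q_*(t)$, $\Lambda_*(t)$ and $R(t)$ do not depend on $t$. So parts (a) and (b) of Lemma \ref{lem:aux} give
\begin{align*}
\big(\E Q_*(1)^n\big)^{1/p}\le c\rho\,\Gamma(p+1)^{1/p}+O(p^{1-\alpha})=(1+o(1))\frac{c\rho p}e,\qquad n\to\infty .
\end{align*}
Choose $n=\lfloor(1-\alpha)k^{1-\alpha}/(c\rho)\rfloor$, so that $p\sim k^{1-\alpha}/(c\rho)$. By Markov's inequality,
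\begin{align*}
\Pr\{Q_*(1)\ge k\}\le\left((1+o(1))\frac{c\rho p}{e\,k^{1-\alpha}}\right)^p=\exp\left(-(1+o(1))\frac{k^{1-\alpha}}{c\rho}\right).
\end{align*}
Letting $c\downarrow1-\alpha$, we obtain \eqref{ld}.
\end{proof}
\end{theorem}

\begin{remark}
The infinite-server queue with input \eqref{cox} has a mixed Poisson length with mean $\Lambda_*(1)$, so its tail is $(\rho/(1+\rho))^k$. Passing from infinitely many servers to one changes this geometric tail into a stretched exponential one. All moments remain finite.
\end{remark}

\section{Application}

We return to fractional queues. Let the arrivals form a fractional Poisson process of order $\alpha$, and let the independent requirements be Mittag--Leffler of order $\beta$:
\begin{align*}
\bar F(t)=E_{\alpha,1}(-\lambda t^\alpha)\sim\frac{t^{-\alpha}}{\lambda\Gamma(1-\alpha)},\qquad\bar G(t)=E_{\beta,1}(-\mu t^\beta)\sim\frac{t^{-\beta}}{\mu\Gamma(1-\beta)},\qquad t\to\infty .
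\end{align*}
Here $E_{\alpha,1}(z)=\sum_{r\ge0}z^r/\Gamma(\alpha r+1)$, $\alpha,\beta\in(0,1)$, and $\E N(t)=\lambda t^\alpha/\Gamma(1+\alpha)$. Under FIFO this is the Mittag--Leffler GI/GI/1 queue of \cite{ac}.

\begin{theorem}
\label{thm:ml}
Let $\alpha,\beta\in(0,1)$ and $\lambda,\mu>0$, and let $p_k(t)=\Pr\{Q(t)=k\}$ be the state probabilities under processor sharing.
\begin{description}
\item[\rm(a)] If $\alpha<\beta$, then $p_0(t)\to1$.
\item[\rm(b)] If $\alpha=\beta$, then $p_k(t)\to\pi_k(\alpha,\lambda/\mu)$ for every $k$, all moments of $Q(t)$ converge to the finite moments of this distribution, and
\begin{align*}
\ln\sum_{j\ge k}\pi_j(\alpha,\lambda/\mu)\sim-\frac{\mu\,k^{1-\alpha}}{(1-\alpha)\lambda},\qquad k\to\infty .
\end{align*}
The FIFO queue with the same input is unstable.
\item[\rm(c)] If $\alpha>\beta$, then $Q(t)$ is of exact order $t^\chi$, where $\chi=(\alpha-\beta)/(1-\beta)$:
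\begin{align*}
\lim_{K\to\infty}\liminf_{t\to\infty}\Pr\{K^{-1}t^\chi\le Q(t)\le Kt^\chi\}=1 .
\end{align*}
The lower bound holds for every single-server discipline.
\end{description}
\begin{proof}
In all cases $\rho(t)$ is asymptotic to a positive constant times $t^{\alpha-\beta}$. Also, $\bar G(x)$ lies between two positive multiples of $(1+x)^{-\beta}$, so \eqref{power} holds with $\gamma=\beta$.

(a) As in the proof of Theorem \ref{thm:ren}, $t^{-1}\int_0^t\Pr\{Q(s)>0\}\,\dd s\le2\rho(t)\to0$. Now use \eqref{age} with $x=0$, and \eqref{DL}.

(b) Condition \eqref{bal} holds with $\rho=\lambda/\mu$. In view of Theorems \ref{thm:ren}, \ref{thm:steady} and \ref{thm:tail}, it remains to show that $\sup_t\E Q(t)^k<\infty$ for every $k$.

The sum $\sum_{i\ge0}\bar F(t-A_i)\mathbf 1\{A_i\le t\}$ has mean $\sum_{i\ge0}\Pr\{N(t)=i\}=1$ for every $t\ge0$. Ordering the indices and using the renewal property, we see that its $j$-th moment is at most $j!$. Since $\bar G/\bar F$ is bounded, every moment of $\Lambda(t)$ is bounded in $t$. We integrate \eqref{max} against $\dd(\ell^{n/(1-\gamma)})$ and average over the arrivals. This shows that, for every $n$,
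\begin{align*}
\sup_{t>0}\E D_n(t)<\infty,\qquad D_n(t)=\frac1t\int_0^tQ(s)^n\,\dd s .
\end{align*}
Next, $x^\alpha\bar F(x)$ is bounded. Hence, for $0<\delta<1-\alpha$,
\begin{align*}
\E\Big(\frac t{Y(t)}\Big)^\delta=\bar F(t)+\int_0^t\Big(\frac t{t-s}\Big)^\delta\bar F(t-s)\frac{\lambda s^{\alpha-1}}{\Gamma(\alpha)}\,\dd s
\end{align*}
is bounded in $t$. Finally, $Q(t)^n\le D_n(t)\,t/Y(t)$, because $Q$ does not increase on $[t-Y(t),t]$. Take $n$ so large that $\delta=2k/n<1-\alpha$. By the Cauchy--Schwarz inequality, $(\E Q(t)^k)^2\le\E D_n(t)^\delta\cdot\E(t/Y(t))^\delta$, which is bounded.

(c) For the upper bound, take $\ell=K\rho(t)$ and $x=K\ell^{1/(1-\beta)}$ in \eqref{point}, so that $x$ is of order $t^\chi$. Then let $t\to\infty$, $K\to\infty$ and $h\to0$.

For the lower bound, fix $\delta>0$ and let $n=\lfloor\delta t/f(t)\rfloor$, which is of order $t^\alpha$. Then $\Pr\{A_n>t\}\le\delta$. Let $v=Kt^{1-\chi}$, where $1-\chi=(1-\alpha)/(1-\beta)\in(0,1)$. Since $g(v)$ is of order $v^{1-\beta}$, we can choose $K$ such that $ng(v)\ge3t$ for large $t$. As in \eqref{cheb},
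\begin{align*}
\Pr\Big\{\sum_{i\le n}(S_i\wedge v)<2t\Big\}\le\frac{3v}t\longrightarrow0 .
\end{align*}
A single server completes at most $t$ units of work by time $t$. So with probability at least $1-\delta-o(1)$, at least $t/v=t^\chi/K$ of the first $n$ customers are present at time $t$.
\end{proof}
\end{theorem}

\begin{remark}
Part {\rm(c)} shows that the exponent $1/(1-\gamma)$ in Theorem \ref{thm:max} cannot be lowered, since a smaller exponent in \eqref{point} would contradict the lower bound. It also shows that, when $\alpha>\beta$, processor sharing attains the smallest possible order of growth without knowing the service requirements.
\end{remark}

The comparison with the infinite-server queue extends to networks. Consider any collection of processor-sharing stations of unit speed, initially empty. Each customer follows its own finite route, moves between stations instantaneously, and has a service requirement at each visit. Let $S_i$ be the total requirement of customer $i$.

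\begin{theorem}
Suppose that the totals $S_i$ are i.i.d., satisfy \eqref{H}, and are independent of the external arrival process, which is otherwise arbitrary. Then the number of customers in the network is stable if and only if the infinite-server queue with requirements $S_i$ is stable. For renewal arrivals this happens if and only if $\limsup_{t\to\infty}\rho(t)<\infty$.
\begin{proof}
Let $L(t)$ be the number of customers in the network. Each of them is served at a rate between $1/L(t)$ and $1$. By Lemma \ref{lem:comp}, $I(t)\le L(t)\le Q(t)$, where $Q$ is the single processor-sharing queue with requirements $S_i$. The result follows from Theorems \ref{thm:main} and \ref{thm:ren}.
\end{proof}
\end{theorem}

For example, take finitely many processor-sharing stations in series, with independent Mittag--Leffler requirements of order $\alpha\in(0,1)$, fed by an independent fractional Poisson process of the same order. The tail of the total requirement is asymptotic to a multiple of $x^{-\alpha}$. The network is therefore stable for all values of the arrival and service rates.

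\end{document}
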